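# Steerability of Slowly Moving Wheeled Robots with Coulomb Slip: A General Criterion and Exact Load Limits on Walls and Slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot whose wheels are steered in parallel pairs at a common speed must slip in order to turn, as must a skid-steered robot. This paper determines when such turning is possible. The model is a planar rigid chassis with inertia, finitely many wheels or tracks, Coulomb friction with prescribed normal loads, and an external load that it can strictly hold at rest. For motions from rest with sufficiently small wheel speeds, wheel accelerations and disturbances, the answer is given by the sign of a static quantity, the stall moment. A heading at which it is negative is never crossed in the corresponding direction, whatever the controller and however long the manoeuvre. If it is positive in both directions at all headings, and the robot can translate in every direction, a feedback tracks all sufficiently slow pose references to a prescribed accuracy. The value zero is left undecided. Exact load limits follow for symmetrically loaded four-wheel-steered, skid-steered and tracked robots. A square robot with parallel-steered pairs and equal normal loads can track when its friction capacity exceeds $(1+\sqrt5)/2$ times the load. If the ratio lies between $1$ and this value, an arbitrarily small fore–aft offset of the load traps the heading in a half circle.

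**Note to Practitioners.** Adhesion that lets a climbing robot hang and drive straight may be too weak to let it turn, and retuning the controller cannot repair this as long as the wheels move slowly. For a square footprint with equal wheel loads, parallel-pair steering needs about 62% more friction than hanging does, and four-wheel skid steering needs 100% more. Steering the four wheels independently removes the penalty. These figures assume rigid Coulomb contact. Tyre creep and violent manoeuvres are not covered, and no experiments are reported.

## I. Introduction

### A. Motivation

Ćaran, Milić, Švaco and Jerbić [1] seek robust pose tracking for a four-wheel robot on floors and walls, in the presence of gravity and uncertain contact. They use a symmetric configuration with one wheel speed, one front steering angle and one rear steering angle. The chassis velocity is taken to be a fixed function of these three inputs. Gravity and friction then act only as disturbances in the wheel-velocity loop, whose error is shown to be ultimately bounded provided that the configuration error is bounded.

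In this configuration, however, the two wheels of an axle have the same rolling velocity, so every turn involves slip. The yaw rate is therefore set by the same friction forces that carry the weight. Even with a perfect velocity loop, it is not clear that the pose can be controlled. The wall experiment in [1] keeps a constant heading and does not settle the question. The same issue arises for skid-steered and tracked robots.

### B. Related Work

The structural theory of wheeled robots in [2] establishes controllability under the assumption that no wheel slips. Inconsistent wheel velocities are commonly reconciled by least squares [3], which gives a yaw rate that does not depend on the load.

The authors in [4] instead determined the motion by minimizing Coulomb dissipation. The underlying minimum principle was examined in [5], and the convex description of friction by limit surfaces was developed in [6]. Both ideas are used below. In [7], the minimum principle was related to switched kinematic models and to kinematic reducibility. A rigorous small-inertia limit for frictional systems with elastic energy was proved in [8], on bounded intervals of rescaled time.

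Friction also gives known restrictions on turning. The sense of rotation of a pushed object was determined in [9], and steerability conditions for tracked vehicles are classical [10]. More recently, friction-feasible turning centres in manipulation were described in [11], and non-sliding constraints for car-like robots were treated in [12].

An approximate model, however, cannot show that a heading is unreachable. Its yaw rate may be exactly zero, and small inertial errors could then accumulate over a long manoeuvre. The present work excludes this over an infinite horizon and computes the loads at which steering is lost.

### C. Contributions

The results concern rigid Coulomb contact, a strictly held load, and slow motions in the sense of Section II.

- For any finite wheel arrangement, a negative stall moment is shown to create an exact barrier for the dynamics with inertia (Theorem 1).
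- If the stall moments are positive everywhere and all translations are available, a feedback is constructed that tracks slow pose references despite slip (Theorem 2).
- The exact load limit of the configuration in [1] is found for equal normal loads and every aspect ratio (Theorem 3).
- The exact load limit of skid steering is found for every doubly symmetric contact distribution that extends along the driving direction (Theorem 4).

Section II gives the model and its properties. Section III proves the criterion, Section IV evaluates it, and Section V concludes the paper.

## II. Mathematical Model and Properties

All quantities are made dimensionless, and $(p_1,p_2)^\perp=(-p_2,p_1)$. The letters $c$ and $K$ denote positive constants that depend only on the robot and its load. They may change from line to line unless they carry an index.

### A. Kinematics

The pose is $q=(x,y,\theta)\in\mathbb R^3$, with the heading $\theta$ not reduced modulo $2\pi$. The body-frame twist is $\xi=(u,\omega)\in\mathbb R^2\times\mathbb R$, so that

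$$(\dot x,\dot y)=\mathrm{Rot}(\theta)\,u,\qquad \dot\theta=\omega. \tag{1}$$

The robot has $n$ contact units, each a wheel or a track. Unit $j$ has rolling velocity $w_j\in\mathbb R^2$, and its slip at a contact point $p$ is

$$s_j(p)=u+\omega p^\perp-w_j. \tag{2}$$

The *pattern* $w=(w_1,\dots,w_n)$ is restricted to an arbitrary cone $\mathcal W\subset\mathbb R^{2n}$ containing $0$. Write $\langle w\rangle=\max_{i,j}|w_i-w_j|$. A pattern with $\langle w\rangle=0$ is called a *translation*.

*Remark 1.* In [1] the wheels lie at $(\pm a,\pm b)$. Both front wheels have velocity $v_w(\cos\delta_f,\sin\delta_f)$, and both rear wheels have velocity $v_w(\cos\delta_r,\sin\delta_r)$. The slips on one axle differ by a vector of length $2b|\omega|$, so they cannot both vanish in a turn. The yaw rate used in [1],
$$\omega=\frac{a\,v_w(\sin\delta_f-\sin\delta_r)}{2(a^2+b^2)},$$
is the one that minimizes the sum of squared slips.

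### B. Dynamics

Let the finite measure $\mu_j^\theta$ be the friction coefficient times the normal load of unit $j$. It is a point mass for an ideal wheel. Let $L(\theta)\in\mathbb R^3$ be the external force and yaw moment in the body frame, and define

$$\Phi_\theta(\xi,w)=\sum_{j=1}^n\int |s_j(p)|\,d\mu_j^\theta(p)-L(\theta)\cdot\xi. \tag{3}$$

By Coulomb's law, the friction density with respect to $\mu_j^\theta$ is $-s_j/|s_j|$ where $s_j\ne0$, and is any vector of the unit disk where $s_j=0$. The set of possible net wrenches is therefore $-\partial\Phi_\theta$, where $\partial$ is the convex subdifferential in $\xi$ [13]. The chassis obeys

$$M\dot\xi+C(\xi)\xi=-z+f_d(t),\qquad z\in\partial\Phi_\theta(\xi,w). \tag{4}$$

Here $M$ is constant and positive definite, and the rigid-body term satisfies $\xi\cdot C(\xi)\xi=0$ and $|C(\xi)\xi|\le K|\xi|^2$. The measurable disturbance $f_d$ also accounts for small errors in the friction and normal loads. Solutions exist because the right-hand side is upper semicontinuous with compact convex values [14]. All results apply to every solution.

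**Assumption 1.** The measures $\mu_j^\theta$ are supported in a fixed bounded set. Both $L$ and $\mu_j^\theta$ are $2\pi$-periodic and Lipschitz in $\theta$, the latter in total variation. The load is strictly held at rest, that is, $\Phi_\theta(\xi,0)>0$ for all $\theta$ and all $\xi\ne0$.

Thus $\Phi_\theta$ is positively homogeneous and $K$-Lipschitz in $(\xi,w)$, and $\Phi_\theta-\Phi_{\theta'}$ is $K|\theta-\theta'|$-Lipschitz. By compactness, $\Phi_\theta(\xi,0)\ge c|\xi|$. With $\bar\xi=(w_1,0)$,

$$\Phi_\theta(\xi,w)-\Phi_\theta(\bar\xi,w)\ge c|\xi-\bar\xi|-K\langle w\rangle, \tag{5}$$

because replacing every $w_j$ by $w_1$ turns the left side into $\Phi_\theta(\xi-\bar\xi,0)$. Consequently,

$$\psi_{\theta,w}(\omega)=\min_u\Phi_\theta((u,\omega),w)$$

is well defined, convex and Lipschitz in $\omega$, and continuous in $\theta$. Subscripts and arguments are omitted when they are clear. Two dissipation gaps will be used:

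$$E=\Phi(\xi,w)-\min\Phi(\cdot,w),\qquad E_0=\Phi(\xi,w)-\psi(0).$$

**Definition 1.** An *$\varepsilon$-slow motion* is a solution of (1) and (4) with $\xi(0)=0$ and $w(0)=0$, in which $w(t)\in\mathcal W$ is Lipschitz and $|w|,|\dot w|,|f_d|\le\varepsilon$.

The duration and the distance travelled are unrestricted. Since $w$ is the actual wheel motion, the definition does not depend on how the motors are controlled.

**Property 1.** For small $\varepsilon$, every $\varepsilon$-slow motion satisfies $|\xi|,|E|,|E_0|\le K\varepsilon$. Both gaps are Lipschitz in time, vanish at $t=0$, and satisfy almost everywhere

$$\max\{\dot E,\dot E_0\}\le-c_1|z|^2+K_1\varepsilon. \tag{6}$$

*Proof.* Convexity gives $z\cdot\xi\ge\Phi(\xi,w)-\Phi(0,w)\ge c|\xi|-K\varepsilon$. The kinetic energy therefore decreases whenever $|\xi|$ exceeds a fixed multiple of $\varepsilon$, which proves the first bounds.

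Since $z$ is bounded, $\xi$ is Lipschitz in time. Apply the subgradient inequality at time $t$ to $\xi(t-h)$, and let $h\downarrow0$. Including the variation of $w$ and $\theta$, this gives
$$\tfrac{d}{dt}\Phi\le z\cdot\dot\xi+K\varepsilon\le-z\cdot M^{-1}z+K\varepsilon.$$
By (5), the minimizers defining $\min\Phi$ and $\psi(0)$ have norm at most $K\varepsilon$. Both minima are therefore $K\varepsilon$-Lipschitz in time, and (6) follows. ∎

**Property 2.** For small $\varepsilon$, every $\varepsilon$-slow motion satisfies, at all times,

$$E\le K\sqrt\varepsilon\,\langle w\rangle,\qquad |\xi-\bar\xi|\le K\langle w\rangle. \tag{7}$$

*Proof.* Let $\xi^*$ minimize $\Phi(\cdot,w)$. By (5), $|\xi-\bar\xi|\le K(E+\langle w\rangle)$ and $|\xi^*-\bar\xi|\le K\langle w\rangle$. Hence
$$E\le|z|\,|\xi-\xi^*|\le K|z|(E+\langle w\rangle).$$
If $0<\eta\le1$ and $E>\eta\langle w\rangle$, then $|z|\ge c\eta$. Take $\eta$ to be a sufficiently large constant times $\sqrt\varepsilon$. By (6), $E-\eta\langle w\rangle$ decreases whenever it is positive. It starts at zero, so it never becomes positive. Both bounds follow. ∎

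Thus the minimum principle of [4] holds approximately, uniformly in time. Moreover, translations are executed exactly, and the chassis stops when the wheels stop.

## III. Steering Criterion Based on Lyapunov Analysis

### A. Control problem formulation

**Problem 1.** Given $\mathcal W$, the friction distribution and the load, determine which headings can be crossed by slow motions, and whether slow pose references can be tracked.

Imagine that a frictionless guide lets the chassis translate but prevents it from rotating, and that the wheels run at a constant pattern $w$. The yaw moments that the robot may exert on the guide in steady motion form the set

$$\mathcal T(\theta,w)=\{\tau:\ (0,0,\tau)\in-\partial\Phi_\theta((u,0),w)\text{ for some }u\}.$$

The left and right *stall moments* are

$$T^+(\theta)=\sup_{w\in\mathcal W}\min\mathcal T(\theta,w),\qquad T^-(\theta)=\sup_{w\in\mathcal W}\big(-\max\mathcal T(\theta,w)\big). \tag{8}$$

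**Property 3.** The set $\mathcal T$ equals $-\partial\psi(0)$, and is a nonempty compact interval. The stall moments are lower semicontinuous in $\theta$, and

$$T^\pm(\theta)=\sup_{w\in\mathcal W}\ \sup_{\omega>0}\frac{\psi_{\theta,w}(0)-\psi_{\theta,w}(\pm\omega)}{\omega}. \tag{9}$$

*Proof.* Both $\tau\in\mathcal T$ and $-\tau\in\partial\psi(0)$ say that $\Phi+\tau\omega$ has a minimizer with $\omega=0$. The endpoints of $\partial\psi(0)$ are the one-sided derivatives, which gives (9). A supremum of continuous functions is lower semicontinuous. ∎

### B. Construction of a barrier function

The main estimate states that a nearly balanced wrench is incompatible with any left rotation. It is uniform over all patterns, including those in which some wheel velocities almost coincide.

**Proposition 1 (Nearly balanced states do not turn).** For every $\kappa>0$ there is $z_0>0$ with the following property. If $T^+(\theta)\le-\kappa$, $w\in\mathcal W$, and some $z\in\partial\Phi_\theta(\xi,w)$ has $|z|\le z_0$, then

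$$\omega\le0,\qquad E_0\le\tfrac{\kappa}{2}|\omega|. \tag{10}$$

*Proof.* Fix $\theta$ and $w$, and write $\Phi(u,\omega)$ for (3). Let $u_0$ minimize $\Phi(\cdot,0)$, and put $\psi_0=\psi(0)$ and $R=|u-u_0|$. By (9),

$$\Phi(u',t)\ge\psi_0+\kappa t\qquad\text{for all }u'\text{ and all }t\ge0. \tag{11}$$

It is first shown that, for a sufficiently small $\beta\in(0,1]$, the bound $|z|\le\beta$ implies $\beta R\le|\omega|$. Suppose instead that $|\omega|<\beta R$. With $K$ the Lipschitz constant of $\Phi$,
$$\psi_0-K\beta R\le\Phi(\xi)\le\psi_0+2\beta R,$$
where the upper bound is the subgradient inequality at $\xi$. By convexity, $\Phi(\cdot,0)\le\psi_0+(K+2)\beta R$ on the segment from $u_0$ to $u$.

The $n$ disks of radius $R/(4n)$ centred at the $w_j$ cover at most half of this segment. Choose $u'$ on the segment outside all of them. For $0<t\le R$, the subgradient inequality gives
$$\Phi(u',-t)\ge\Phi(\xi)-3\beta R\ge\psi_0-(K+3)\beta R.$$
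Together with (11), this yields

$$\Phi(u',t)+\Phi(u',-t)-2\Phi(u',0)\ge\kappa t-(3K+7)\beta R. \tag{12}$$

On the other hand, $|s+v|+|s-v|-2|s|\le|v|^2/|s|$ for vectors $s\ne0$ and $v$. Apply this with $s=u'-w_j$ and $v=tp^\perp$. The left side of (12) is then at most $4nJt^2/R$, where $J>0$ bounds $\sum_j\int|p|^2d\mu_j^\theta$ for all $\theta$.

Set $t=\tau R$ with $\tau=\min\{1,\kappa/(8nJ)\}$. It follows that $\kappa\tau/2\le(3K+7)\beta$, which is false for small $\beta$. This proves the claim, with $\beta$ independent of $\theta$ and $w$.

Now let $z_0=\min\{\beta,\kappa\beta/4\}$. If $|z|\le z_0$, then
$$E_0\le|z|(R+|\omega|)\le 2z_0|\omega|/\beta\le\kappa|\omega|/2.$$
For $\omega>0$ this contradicts (11). ∎

**Theorem 1 (Exact steering barrier).** Let Assumption 1 hold and let $T^+(\theta_0)<0$. There is $\varepsilon>0$ such that every $\varepsilon$-slow motion with $\theta(0)\le\theta_0$ satisfies $\theta(t)\le\theta_0$ for all $t\ge0$. If $T^-(\theta_0)<0$, the same holds with both heading inequalities reversed.

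*Proof.* By reflection, it suffices to treat $T^+$.

First, the hypothesis is extended to nearby headings. Let $z_0$ correspond to $\kappa=-T^+(\theta_0)$ in Proposition 1. Choose $\kappa',\alpha>0$ so small that, for $|\theta-\theta_0|\le\alpha$, the function $\Phi_\theta-\kappa'\omega$ is coercive in $\xi$ and differs from $\Phi_{\theta_0}$ by a $z_0$-Lipschitz function. These constants do not depend on $w$.

A minimizer $\xi$ of $\Phi_\theta-\kappa'\omega$ also minimizes $\Phi_{\theta_0}+z_0|\cdot-\xi|$. Hence $\partial\Phi_{\theta_0}(\xi,w)$ contains a vector of norm at most $z_0$, and Proposition 1 gives $\omega\le0$. The convex function $\psi_{\theta,w}(\omega)-\kappa'\omega$ is therefore nondecreasing for $\omega\ge0$. This shows that

$$T^+(\theta)\le-\kappa'\qquad\text{for }|\theta-\theta_0|\le\alpha. \tag{13}$$

Next, let $z_1$ correspond to $\kappa'$ in Proposition 1, and define

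$$B=\theta+\Gamma\,(E_0^+)^2,\qquad E_0^+=\max\{E_0,0\},\qquad \Gamma=\frac1{\kappa'c_1z_1^2}. \tag{14}$$

Take $\varepsilon$ with $K_1\varepsilon\le c_1z_1^2/2$. While $|\theta-\theta_0|\le\alpha$, (13) gives $\omega\le E_0^+/\kappa'$, and (6) gives
$$\dot B\le\omega+2\Gamma E_0^+\big(K_1\varepsilon-c_1|z|^2\big).$$
If $|z|>z_1$, the right side is at most $E_0^+(1/\kappa'-\Gamma c_1z_1^2)=0$. If $|z|\le z_1$, then (10) bounds it by $-|\omega|+\Gamma\kappa'K_1\varepsilon|\omega|\le0$. Thus $B$ is nonincreasing in this range of headings.

Finally, use Property 1 to reduce $\varepsilon$ so that $\Gamma(E_0^+)^2<\alpha$ at all times. Suppose that $\theta(t_1)>\theta_0$, with $t_1$ chosen so that $\theta\le\theta_0+\alpha$ on $[0,t_1]$. Let $t_0$ be the last earlier time at which $\theta=\theta_0-\alpha$, or $t_0=0$ if there is none. In both cases $B(t_0)\le\theta_0$. Then $\theta(t_1)\le B(t_1)\le\theta_0$, a contradiction. ∎

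### C. Tracking controller

The pattern $w$ is now treated as the input, which corresponds to an ideal inner velocity loop.

**Theorem 2 (Tracking despite slip).** Let Assumption 1 hold, let $T^+$ and $T^-$ be positive at every heading, and let $\mathcal W$ contain all translations. For every sufficiently small $\varepsilon>0$ and every $\bar q>0$, there are $\bar v>0$ and a sampled pose feedback that generates $\varepsilon$-slow motions with

$$|q(t)-q_d(t)|\le\bar q\qquad\text{for all }t\ge0.$$

This holds for every disturbance with $|f_d|\le\varepsilon$ and every reference with $q_d(0)=q(0)$ and $|\dot q_d|\le\bar v$. Without the assumption on translations, the conclusion holds for the heading alone.

*Proof.* Fix $\theta_0$. By (9), there are a unit pattern $\hat w\in\mathcal W$ and numbers $\omega_1,\gamma>0$ such that $\psi=\psi_{\theta,\hat w}$ satisfies $\psi(\omega_1)\le\psi(0)-2\gamma$ for all $\theta$ near $\theta_0$. At any time when $w=v\hat w$ with $v>0$, Property 2 and homogeneity give
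$$\psi(\omega/v)\le\min\psi+K\sqrt\varepsilon\le\psi(0)-\gamma$$
for small $\varepsilon$. By convexity, $\psi\ge\psi(0)$ on the negative axis. Since $\psi$ is Lipschitz, $\omega\ge\gamma v/K$.

The same argument applies to right turns. By compactness, there are a list of $N$ unit patterns and constants $\alpha,c_2>0$ with the following property. On any heading interval of length $\alpha$, and for either sign, one listed pattern gives $\pm\omega\ge c_2v$ throughout.

A *stroke* is an input $w=v(t)\hat w$, where $v$ is a triangular pulse with slopes $\pm\varepsilon$ and area $\Delta\le\varepsilon$. By Property 2, it moves the pose by at most $K_2\Delta$, with $K_2\ge1$, and it ends at rest. Translation strokes, shortened if necessary, move the position exactly and preserve the heading. Pauses for steering may be inserted between strokes.

Let the robot be at rest within $(K_2+1)\Delta$ of a target $q^*$. Suppose that $\theta<\theta^*$; the opposite case is symmetric. Apply the following rule.

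1. Start with the first listed pattern. Repeat its stroke as long as each stroke increases the measured heading by at least $c_2\Delta$. After a stroke that fails to do so, pass to the next pattern. Stop after the first stroke that ends with $\theta\ge\theta^*$.
2. Remove the position error by translation strokes.

Each failure loses at most $K_2\Delta$. During step 1 the heading therefore remains in a fixed interval of length $(N+3)K_2\Delta$, which is at most $\alpha$ for small $\Delta$. One listed pattern never fails on this interval, so the list is not exhausted. Both steps thus use a number of strokes that is bounded independently of $\Delta$. The error is $O(\Delta)$ during the correction and at most $K_2\Delta$ at its end.

Let $t_c$ bound the duration of a correction. Every $t_c$ time units, sample $q_d$ and use it as the target. If $\bar v=\Delta/t_c$, each new target is again within $(K_2+1)\Delta$. The tracking error is therefore $O(\Delta)$ for all time, and a small $\Delta$ gives the result. For the heading alone, omit step 2. ∎

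*Remark 2.* Suppose that some pattern in $\mathcal W$ permits a left turn without slip. By Assumption 1, that twist is the unique minimizer of $\Phi$, so $T^+>0$ by (9). A robot that can turn both ways without slip is therefore steerable under every strictly held load.

## IV. Exact Load Limits

### A. Robots with two wheel groups

Let the contacts form two groups with rolling velocities $w_\pm$, and put $d=w_+-w_-$. Let $\nu$ be a compactly supported probability measure that is invariant under both coordinate reflections. The friction measure of each group is $(F/2)\nu$, translated to $(\pm\ell,0)$, so that $F$ is the total friction capacity.

The load is a force of magnitude $\lambda F$ that acts at the body origin and points down the surface. The upward direction in the body frame is $\hat n=(\sin\theta,\cos\theta)$. The groups are thus at the same height when $\theta\in\pi\mathbb Z$. On a wall, $\lambda$ is the weight divided by the product of friction coefficient and adhesion force. On a slope without adhesion, it is the tangent of the inclination divided by the friction coefficient. By Jensen's inequality, Assumption 1 holds for $0\le\lambda<1$.

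Normalize $F=2$. The forces and couples available to one group form the compact convex set
$$\mathcal K=\Big\{\Big(\int\phi\,d\nu,\int p^\perp\!\cdot\phi\,d\nu\Big):\ |\phi(p)|\le1\Big\}.$$
The two reflections and the map $\phi\mapsto-\phi$ show that $\mathcal K$ is invariant under a sign change of any coordinate. For $|f|\le1$, let $h(f)$ be the largest couple with $(f,h(f))\in\mathcal K$. Then $h(f_1,f_2)\le h(0,f_2)$. If $|f|=1$, the density must be constant, so $h(f)=0$.

**Property 4.** For $d\ne0$, let $k$ be the unique maximizer of $k\cdot d$ on the lens $\Lambda=\{k:|\lambda\hat n\pm k|\le1\}$. Then

$$\mathcal T=2\ell k_2+[-H,H],\qquad H=h(\lambda\hat n+k)+h(\lambda\hat n-k). \tag{15}$$

Every boundary point of $\Lambda$ arises from some $d\neq0$. For $d=0$, $\mathcal T\supset[-c,c]$.

*Proof.* Force balance gives group forces $f_\pm=\lambda\hat n\pm k$ with $k\in\Lambda$. At a twist $(u,0)$, Coulomb's law says that $w_\pm-u$ lies in the normal cone of the unit disk at $f_\pm$. Hence $d$ is an outward normal to $\Lambda$ at $k$. This determines $k$, since $\Lambda$ is strictly convex, and every boundary point has such a normal.

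The group forces contribute the moment $2\ell k_2$. A group with $|f_\pm|<1$ sticks and can add any couple of size at most $h(f_\pm)$. A group with $|f_\pm|=1$ adds none. The statement for $d=0$ follows from (5) and Property 3. ∎

### B. Symmetric four-wheel steering

For the configuration of Remark 1, $\ell=a$, and $\nu$ has equal masses at $(0,\pm b)$. With unrestricted steering angles, all translations and all directions of $d$ are available. Put $\rho=a/b$ and $\sigma=\sqrt{1+4\rho^2}$, and define

$$\lambda^*(\rho)=\begin{cases}\lambda_1=2\rho/(1+\sigma), & \sigma\le3,\\[2pt] \lambda_2=\sqrt{(1+\sigma)/8}, & 3<\sigma\le2+\sqrt5,\\[2pt] \lambda_3=\rho^2/(1+\rho^2), & \sigma>2+\sqrt5.\end{cases} \tag{16}$$

**Theorem 3 (Load limit of symmetric steering).** Consider this robot with equal wheel capacities and unrestricted steering angles.

(a) If $\lambda<\lambda^*$, the stall moments are positive at every heading, and Theorem 2 gives pose tracking. This remains true if the point of application of the load is moved slightly.

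(b) Let $\lambda^*\le\lambda<1$. Let the load act at $(x_0,0)$, where $x_0>0$ is any offset for which Assumption 1 holds; all small offsets qualify. Then there is $\varepsilon>0$ such that every $\varepsilon$-slow motion with $\theta(0)\in[-\pi,0]$ remains in this interval. The robot can never raise its heavier end above the other.

*Proof.* The two wheels of an axle carry densities $f\pm t$, so $h(f)=b\max\{t_1:|f\pm t|\le1\}$. For $f_1\ge0$, the maximum is attained at $t=(1,0)-f$ if this point is feasible. Otherwise it is attained at a corner of the feasible set, where $t\perp f$. Hence

$$\frac{h(f)}b=\begin{cases}1-|f_1|, & |f|^2\le|f_1|,\\[2pt] |f_2|\sqrt{1-|f|^2}\,/\,|f|, & |f|^2>|f_1|.\end{cases} \tag{17}$$

The first expression is always an upper bound. For $f\neq0$, the second is always a lower bound.

Consider first a centred load. The map $k\mapsto-k$ shows that $T^+=T^-$. If $\theta\notin\pi\mathbb Z$, one of the points $k=\pm\sqrt{1-\lambda^2}\,\hat n^\perp$ has $k_2>0$ and $H=0$, so $T^\pm>0$. By symmetry, only $\hat n=(0,1)$ remains.

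Let $k\in\partial\Lambda$ have $k_2=s\in(0,1-\lambda]$. The front force $f_+=(\beta,\lambda+s)$ is then a unit vector, and the rear force is
$$f=(-\beta,\lambda-s),\qquad |f|^2=1-4\lambda s.$$
By (15), $T^\pm>0$ exactly when some such point satisfies

$$2as>h(f). \tag{18}$$

If $\lambda<\lambda_1$, choose $f_+=(1,2\rho)/\sigma$. Then $s>0$ and
$$2\rho s-(1-\beta)=\sigma-1-2\rho\lambda>0,$$
so (18) holds.

From now on let $\lambda\ge\lambda_1$. The Cauchy–Schwarz inequality gives $2\rho(\lambda+s)+|\beta|\le\sigma$, so (18) fails in the first case of (17). For $f\ne0$, put
$$r(s)=\frac{(\lambda-s)^2}{s(1-4\lambda s)}.$$
The second case of (17) is equivalent to $f_2^2>|f|^2(1-|f|^2)$, that is, to $r(s)>4\lambda$. In that case $h(f)^2=4b^2\lambda s^2r(s)$. Therefore (18) is equivalent to

$$4\lambda<r(s)<\rho^2/\lambda. \tag{19}$$

If $\sigma\le3$, then $2\lambda\ge4\rho/(1+\sigma)\ge\rho$, and (19) is impossible. The limit is then $\lambda_1$.

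Let $\sigma>3$. Then $\lambda\geq\lambda_1>1/2$, so $r$ is continuous on $(0,1-\lambda]$, and $r(s)\to\infty$ as $s\downarrow0$. The right inequality in (19) reads
$$Q(s)=\sigma^2\lambda s+\lambda^3/s-\rho^2-2\lambda^2<0.$$
On $s>0$, the convex function $Q$ is smallest at $s=\lambda/\sigma$. Its value there is $2(\sigma-1)\lambda^2-\rho^2$, which is negative exactly when $\lambda<\lambda_2$. In that case $4\lambda^2<(1+\sigma)/2<\rho^2$. By the intermediate value theorem, (19) is thus solvable exactly when $Q$ takes a negative value on $(0,1-\lambda]$.

Put $\lambda_c=\sigma/(1+\sigma)$. For $\lambda\le\lambda_c$, the point $\lambda/\sigma$ is admissible, and the condition is $\lambda<\lambda_2$. For $\lambda>\lambda_c$, the minimum is at $s=1-\lambda$, where $r=1/(1-\lambda)$, and the condition is $\lambda<\lambda_3$. The identities
$$(1+\sigma)^3-8\sigma^2=(\sigma-1)(\sigma^2-4\sigma-1),\qquad 4(\rho^2-\sigma)=\sigma^2-4\sigma-1$$
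show that $\lambda_2-\lambda_c$ and $\lambda_3-\lambda_c$ both have the sign of $\sigma-2-\sqrt5$. Also $\lambda_1<\lambda_c$, and $\lambda_1\le\lambda_2$ because $(\sigma-3)^2\ge0$. Hence (18) is solvable exactly when $\lambda<\lambda^*$.

Moving the point of application of the load only adds its moment to every set $\mathcal T$. In case (a), the stall moments have a positive minimum by lower semicontinuity, so they remain positive for small offsets.

In case (b), the centred robot has $0\in\mathcal T(\theta,w)$ for every $w$ at $\theta=0$ and $\theta=-\pi$. The offset adds the moment $-x_0\lambda F\cos\theta$. Therefore $T^+(0)<0$ and $T^-(-\pi)<0$, and Theorem 1 applies at both ends of the interval. ∎

*Remark 3.* The trap survives load transfer between the wheels. Suppose that, at the two horizontal headings, each upper wheel has capacity $(1-\eta)F/4$ and each lower wheel has $(1+\eta)F/4$, with $0\le\eta<1$. An axle then splits into an equal pair of weight $1-\eta$ and a single wheel. Giving both parts the same mean density leaves couples up to $(1-\eta)h(f)$ available, while the group forces still contribute $2ak_2$. Under Assumption 1, part (b) therefore holds for $\lambda\ge\lambda^*(\rho/(1-\eta))$, and this bound is less than $1$.

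Steering can also be lost on a level floor.

**Corollary 1 (Unequal axle loads).** Let $L=0$, and let the axle capacities be $1$ and $r<1$, each shared equally by its two wheels. If $r>1/\sigma$, Theorem 2 gives pose tracking. If $r<1/\sigma$, the heading is constant in every sufficiently slow motion.

*Proof.* For $d\ne0$, the weaker axle slips. The stronger one sticks and carries a force $f$ with $|f|=r$, whose direction can be chosen through $d$. The interval $\mathcal T$ has centre $\pm2af_2$ and half-width $h(f)$.

Put $\vartheta=2\rho r/\sqrt{1-r^2}$. By (17), $2a|f_2|\le\vartheta h(f)$, with equality when $f_1=0$. Also $h(f)\ge b(1-r)$. Hence $T^\pm>0$ if $\vartheta>1$, and $T^\pm<0$ if $\vartheta<1$. These cases are $r>1/\sigma$ and $r<1/\sigma$. In the second, apply both parts of Theorem 1 with $\theta_0=\theta(0)$. ∎

### C. Skid steering

Now let $d$ range over the body axis $e_2=(0,1)$. This describes a skid-steered or tracked robot that drives along $e_2$, for which $\theta=0$ means facing straight uphill. Assume that $\nu$ is not concentrated on the first axis, and define

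$$\Pi(t)=\int|p-(t,0)|\,d\nu(p),\qquad \lambda_s=1-\inf_{t<\ell}\frac{\Pi(t)-t}{2(\ell-t)}. \tag{20}$$

**Theorem 4 (Load limit of skid steering).** For this robot with a centred load, $\lambda_s<1$. If $\lambda<\lambda_s$, the stall moments are positive at every heading, and Theorem 2 gives heading tracking. If $\lambda_s<\lambda<1$, every sufficiently slow motion with $\theta(0)=0$ has $\theta\equiv0$.

*Proof.* The quotient in (20) is continuous and positive. It tends to $1$ as $t\to-\infty$ and to $\infty$ as $t\uparrow\ell$. Hence $0\le\lambda_s<1$.

By symmetry, the section $f_1=0$ of $\mathcal K$ equals its projection along $f_1$. Its support function at $(t,1)$ is $\Pi(t)$. Therefore $h(0,f_2)=\inf_t[\Pi(t)-tf_2]$, and

$$\chi(\lambda):=2\ell(1-\lambda)-h(0,2\lambda-1)=\sup_t\big[2(1-\lambda)(\ell-t)-(\Pi(t)-t)\big]. \tag{21}$$

This is positive for $\lambda<\lambda_s$. For $\lambda_s<\lambda<1$, the bracket is negative for every $t$ and tends to $-\infty$ at both ends, so $\chi(\lambda)<0$.

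Take $d=e_2$; reversing $d$ reverses $\mathcal T$. Then $k$ is the top point of $\Lambda$, and $k_2>0$. If both group forces are unit vectors, then $H=0$ and $\min\mathcal T>0$.

Otherwise $k$ is the top point of one of the two disks defining $\Lambda$. With $\lambda'=\lambda|\cos\theta|$, this gives $k_2=1-\lambda'$, and the force on the sticking group has second component $\pm(2\lambda'-1)$. Thus $\min\mathcal T\ge\chi(\lambda')$, with equality at $\theta=0$.

Since $\lambda'\le\lambda$, the stall moments are positive everywhere when $\lambda<\lambda_s$. When $\lambda_s<\lambda<1$, both are negative at $\theta=0$, and Theorem 1 applies in both directions. ∎

For equal masses at $(0,\pm\beta)$, (17) gives $h(0,2\lambda-1)=2\beta\sqrt{\lambda(1-\lambda)}$, so $\lambda_s=\ell^2/(\ell^2+\beta^2)$. A four-wheel skid-steered robot with half-wheelbase $a$ and half-track $b$ therefore has the limit $b^2/(a^2+b^2)$. The theorem also covers the robot of [1] under counter-phase steering, $\delta_r=-\delta_f$, where the limit is $a^2/(a^2+b^2)$.

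*Remark 4.* For skid steering, the slowness condition can be made explicit. Let $w_\pm=v_\pm e_2$ and $f_d=0$, and let the mass $m$ be centred at the origin. Suppose that
$$m|\dot v_\pm|/F<\min\{\lambda-\lambda_s,\,1-\lambda\}.$$
Then $\theta\equiv0$ and $u=\min\{v_+,v_-\}e_2$ solve (4), because inertia only replaces $\lambda$ by another value in $(\lambda_s,1)$. This solution is unique, since friction is monotone and the other terms are locally Lipschitz. A robot that starts at rest facing uphill thus keeps its heading at any speed.

### D. Results and discussion

The platform in [1] has $a=b$, so $\sigma=\sqrt5$ and $\lambda^*=2/(1+\sqrt5)$. Table I compares the resulting friction requirement with those of other drives.

**Table I.** Critical ratio of friction capacity to load, for a square footprint with uniform normal loads.

| Task or drive | Critical ratio |
|---|---|
| Holding or translating | $1$ |
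| Turning, four independently steered wheels (Remark 2) | $1$ |
| Turning, two thin tracks (numerical value from (20)) | $\approx1.28$ |
| Turning, symmetric steering with unrestricted angles | $(1+\sqrt5)/2$ |
| Turning, symmetric counter-phase steering | $2$ |
| Turning, four-wheel skid steering | $2$ |

The golden ratio has a direct mechanical meaning. In the critical turn, the chassis pivots about one wheel. The opposite axle pushes with force $F/2$ at distance $\sqrt{4a^2+b^2}$. It is resisted by the load, at distance $a$, and by the second wheel of the pivot axle, with force $F/4$ at distance $2b$. Balancing these moments gives $\lambda_1$. Theorem 3 shows that no steering choice does better when $a\le\sqrt2\,b$.

For the 3.5 kg platform with its thrusters off and equal wheel loads, hanging requires a friction capacity above 34.3 N. The limit for symmetric steering is 55.6 N, and for counter-phase steering it is 68.7 N. By Remark 2, the same hardware avoids the penalty if it leaves the symmetric configuration and sets its wheels tangent to their common circle.

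## V. Conclusion

For slowly moving robots with rigid Coulomb contacts and a strictly held load, the ability to turn is decided by the sign of the stall moment whenever that moment is nonzero. A negative value gives a barrier that no controller can cross by slow motion, with inertia and small disturbances included. Positive values in both directions at all headings give heading tracking, and pose tracking if all translations are available. For symmetric four-wheel steering and for skid steering with symmetric normal loads, the load limits were found exactly, and they lie strictly below the holding limit.

The zero case remains undecided. It includes the perfectly balanced four-wheel-steered robot with $\lambda\ge\lambda^*$. The general proofs give conservative slowness bounds, and the effect of tyre compliance is left open.
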